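# Density Estimation on Fractals Using Relative Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

The triplet density estimator TDE2 scores an item by counting the short pairs next to which it is not the outlier. We ask for which distributions this score converges under some normalisation, and we give a complete answer on the line. Apart from discrete and absolutely continuous distributions, they are exactly the distributions with a density on an explicit class of nearly symmetric Cantor sets. On these sets TDE2 recovers the density, although the uniform kernel estimator does not converge. The dimensions that occur form the set $[0,\log 2/\log 3]\cup\{1\}$. In $\mathbb R^m$ there is again a gap below the full dimension, and every positive dimension occurs for some $m$.

## Introduction

People can compare similarities more easily than they can measure them. Ukkonen, Derakhshan, and Heikinheimo (2015) therefore proposed two density estimators that use only comparisons of distances. The first, TDE1, counts the data points in a small ball around an item, so it is a uniform kernel estimator. The second, TDE2, uses the task of picking the outlier among three items (Heikinheimo and Ukkonen 2013). They show that the square root of its score is asymptotically proportional to the density in every dimension.

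An estimator that is never told the dimension can be run on data of any kind, including data whose dimension is not an integer. In this paper we ask *on which distributions TDE2 converges, and what it converges to*.

For TDE1 this is a classical question about ball masses. Suppose that $\mu(B(x,r))/r^s$ has a positive and finite limit $\mu$-almost everywhere. Then $s$ is an integer (Marstrand 1964) and $\mu$ is rectifiable (Preiss 1987). On the line, such a limit forces absolute continuity even if $r^s$ is replaced by an arbitrary nondecreasing function that vanishes at zero (Mattila 1979). Kernel estimators have been analysed on unions of manifolds (Chen 2019), and on self-similar sets a limit can be restored by averaging over scales (Bedford and Fisher 1992).

These results do not apply to TDE2, whose score is quadratic in $\mu$, and we know of no earlier study of the question. The answer turns out to be different. Our proofs borrow two classical ideas: examining a point at the edge of a hole in the support, as in Marstrand's theorem, and passing to limits of magnified measures, as in Preiss's work.

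### Our contributions

1. We find all non-atomic distributions on the line whose TDE2 score is constant on the support. They are the symmetric Cantor measures with all ratios at most $1/3$.
2. We characterise the distributions on the line for which TDE2 converges, and we identify the limit as a density. This is our main result. It implies that the middle-thirds Cantor set has the largest non-integer dimension on which TDE2 converges.
3. We show that a dimension gap exists in every $\mathbb R^m$. We also construct sets of every positive dimension on which TDE2 converges and TDE1 does not.

### High-level overview of the arguments

A pair *covers* an item if the item is not the outlier of the resulting triple. Suppose that the data splits recursively into well separated clusters. Then a pair covers exactly the items of the smallest cluster that contains it. A ball can cut through a cluster, but the set covered by a pair cannot. This is why TDE2 can work on a Cantor set.

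For the converse, consider a point with no data to its left, and a second point slightly to its right. Every sufficiently long pair that covers the first point also covers the second. If the two scores agree, no such pair can cover only the second point. This restriction empties the middle third of every cluster. Comparing scores then forces the two remaining parts to have equal masses and equal diameters.

## TDE2 on Cantor sets

### Preliminary definitions and some simple results

Let $\mu$ be a Borel probability measure on $\mathbb R^m$, and let $B(x,r)$ denote a closed ball. The pair $(u,v)$ has *length* $|u-v|$, and it *covers* $x$ if $\min(|x-u|,|x-v|)\le|u-v|$. On the line, a pair $u\le v$ of length $\ell$ covers the interval $[u-\ell,v+\ell]$. The *score* of $x$ is

$$q_\mu(x,\delta)=(\mu\otimes\mu)\{(u,v):(u,v)\text{ covers }x,\ |u-v|\le\delta\}.\tag{1}$$

We use the same definition for other measures. We write $q_\mu(x,J)$ when the length is instead required to lie in an interval $J$.

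We say that *TDE2 converges for $\mu$, with limit $f$*, if there is a positive function $C$ such that

$$\lim_{\delta\to0}\sqrt{q_\mu(x,\delta)/C(\delta)}=f(x)\in(0,\infty)\quad\text{for $\mu$-a.e. }x.\tag{2}$$

This is the limit considered by Ukkonen, Derakhshan, and Heikinheimo. It determines $f$ up to a constant factor. Convergence of TDE1 is defined in the same way, with $\mu(B(x,\delta))^2$ in place of $q_\mu(x,\delta)$. Both definitions concern all small bandwidths, so the bandwidth cannot be tuned to the geometry of the support.

Among $N$ independent pairs, the number counted by TDE2 is binomial with mean $Nq_\mu(x,\delta)$. Equation 2 therefore gives consistent estimates of the ratios $f(x)/f(y)$ whenever $\delta\to0$ and $NC(\delta)\to\infty$. The function $C$ cancels from these ratios.

We use four simple facts. First, every pair counted in Equation 1 lies in $B(x,2\delta)$, so

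$$q_\mu(x,\delta)\le\mu(B(x,2\delta))^2.\tag{3}$$

Second, at most one of three points fails to be covered by the other two. Hence every finite measure $\nu$ satisfies

$$\int q_\nu(x,\infty)\,d\nu(x)\ge\tfrac23\,\nu(\mathbb R^m)^3.\tag{4}$$

Equality holds for non-atomic measures on the line, because ties have measure zero.

Third, let $\lambda$ be a Radon measure and write $\mu=p\lambda+\mu_s$ with $\mu_s\perp\lambda$. The differentiation theorem (Mattila 1995, Chapter 2) gives $|\mu-p(x)\lambda|(B(x,r))=o(\lambda(B(x,r)))$ for $\lambda$-a.e. $x$. At these points,

$$q_\mu(x,\delta)=p(x)^2q_\lambda(x,\delta)+o\big(\lambda(B(x,2\delta))^2\big).\tag{5}$$

Fourth, there is an absolute constant $c$ such that probability measures on the line satisfy

$$|q_\nu(x,J)-q_{\nu'}(x,J)|\le c\sup_{I\text{ interval}}|\nu(I)-\nu'(I)|.\tag{6}$$

Indeed, once one endpoint of a counted pair is fixed, the other ranges over a bounded number of intervals. We can thus replace $\nu$ by $\nu'$ in one endpoint at a time.

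### Distributions with a constant score

Suppose that a set is split recursively into two pieces, and that the diameter of every piece is smaller than its distance from the rest of the set. Let $A$ be the smallest piece containing $u\ne v$. A point of $A$ shares a subpiece with $u$ or $v$, so it is covered. A point of the set outside $A$ is farther than $\operatorname{diam}A$ from both $u$ and $v$, so it is not covered. We call this the *separation principle*.

Call a positive sequence $d=(d_0,d_1,\dots)$ *thin* if $3d_{i+1}\le d_i$ for all $i$. Put $t_i=d_i-d_{i+1}$, and let $\lambda_d$ be the law of $\sum_i\omega_it_i$, where the $\omega_i$ are independent fair bits. This is the symmetric Cantor measure whose $2^i$ intervals of depth $i$ have length $d_i$. The choice $d_i=3^{-i}$ gives the middle-thirds set.

The separation principle applies to $\lambda_d$, since equality in $3d_{i+1}\le d_i$ affects only a null set of pairs. The pairs that split in a given interval of depth $i$ have mass $\frac12 4^{-i}$. For every $x$ in the support we therefore have

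$$q_{\lambda_d}(x,J)=\tfrac23\Gamma_d(J),\qquad \Gamma_d=\sum_{i\ge0}\tfrac34\,4^{-i}\,\mathrm{Law}\Big(t_i+\sum_{l>i}\xi_lt_l\Big).\tag{7}$$

Here the digits $\xi_l$ are independent and take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The term with index $i$ is supported in $[d_{i+1},d_i]$, so $\Gamma_d[0,d_i]=4^{-i}$.

**Proposition 1.** *Let $\mu$ be a non-atomic probability measure on the line. The function $q_\mu(x,\cdot)$ is the same for all $x$ in the support if and only if $\mu$ is a translate of $\lambda_d$ for a thin sequence $d$.*

*Proof.* Equation 7 gives one direction. Conversely, the common score is positive by Equation 4, so the support is bounded by Equation 3. Let its convex hull be $[0,a]$.

Suppose that the support contains a point $u\in(a/2,2a/3)$, and put $J=(a/3,a/2)$. A pair in the support that covers $0$ and has length $\ell\in J$ covers $[0,2\ell]$, and hence covers $u$. Pairs close to $(u,a)$ have length in $J$ and cover $u$ but not $0$. Thus $q_\mu(u,J)>q_\mu(0,J)$, a contradiction. By symmetry the support also misses $(a/3,a/2)$. It has no isolated points, so it lies in $[0,a/3]\cup[2a/3,a]$.

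For $\delta<a/3$, the score of a point counts only pairs from its own part, and almost all pairs within a part are shorter than $a/3$. The restrictions of $\mu$ to the two parts therefore have the same constant score. This score determines their mass by Equation 4. It also determines their diameter, as the value of $\delta$ at which the score stops increasing. By induction, all parts of depth $i$ have the same score, mass $2^{-i}$, and a common diameter $d_i\le d_{i-1}/3$. □

## Convergence of TDE2

### Results for 1-dimensional data

Convergence tolerates small perturbations of these examples. Let $a=(a_k)$ be a positive sequence. We call $(e_k)$ *negligible* if $e_k/a_{k+j}\to0$ for every fixed $j\ge0$. We call $a$ *almost thin* if $3a_{k+1}\le a_k+e_k$ for some negligible $(e_k)$. When the ratios $a_{k+1}/a_k$ are bounded away from zero, this says that $\limsup a_{k+1}/a_k\le1/3$.

A *Cantor measure of type $a$* is built as follows.

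- Start with a closed interval, and assign it some level $k_0$.
- Replace each interval of level $k$ by two disjoint closed subintervals of level $k+1$, one at each end.
- Choose the intervals so that the largest value of $\big||I|-a_k\big|$ at level $k$ is negligible.
- Give each interval of level $k$ the mass $2^{-k}$.

**Proposition 2.** *TDE2 converges for a probability measure $\mu$ on the line if and only if one of the following holds:*

1. *$\mu$ is purely atomic.*
2. *$\mu$ is absolutely continuous.*
3. *$\mu\ll\sum_i\lambda_i$, where the $\lambda_i$ are countably many Cantor measures of one common almost thin type.*

*Up to a constant factor, the limit is $\mu\{x\}$ in the first case and the Lebesgue density in the second. In the third case it is $d\mu/d\lambda_i$, at $\lambda_i$-almost every point where this derivative is positive.*

*Proof.* See Appendix. □

So whenever TDE2 converges on the line, it converges to a density. By Mattila's theorem, TDE1 converges only in the first two cases.

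Let $\dim\mu$ denote the least Hausdorff dimension of a set of full measure.

**Corollary 1.** *The dimensions of the distributions on the line for which TDE2 converges form the set*

$$\Big[0,\frac{\log2}{\log3}\Big]\cup\{1\}.$$

*A power normalisation $C(\delta)=\delta^{2s}$ is possible only in the atomic and absolutely continuous cases.*

*Proof.* See Appendix. □

### Generalisation to higher dimensions

A gap below the full dimension exists in every Euclidean space.

**Proposition 3.** *For every $m$ there is an $\varepsilon_m>0$ with the following property. If TDE2 converges for a distribution $\mu$ on $\mathbb R^m$, then $\mu$ is absolutely continuous or $\dim\mu\le m-\varepsilon_m$.*

*Proof.* See Appendix. □

If the ambient space may be chosen freely, no dimension is excluded.

**Proposition 4.** *For every $s>0$ there is a self-similar Cantor set of dimension $s$ in some $\mathbb R^m$ whose natural measure $\lambda$ has the following property. For every distribution $\mu=p\lambda$, TDE2 converges with limit $p$, and TDE1 does not converge.*

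*Proof.* See Appendix. □

## Conclusions

TDE2 was designed as a convenient substitute for a kernel estimator. On the line it converges for a strictly larger class of distributions, which we have described exactly.

We do not have a full characterisation for $m\ge2$. Our proof gives no explicit value of $\varepsilon_m$ there, whereas the best value for $m=1$ is $1-\log2/\log3$. We also do not know whether a power normalisation forces an integer dimension when $m\ge2$.

## Appendix

We write $\lesssim$ for inequality up to a constant factor, $\asymp$ when this holds in both directions, and $\sim$ when the ratio tends to one.

### Consequences of convergence

Suppose that TDE2 converges for $\mu$ on $\mathbb R^m$. We always have $q_\mu(x,\delta)\to\mu\{x\}^2$. If $\mu$ has an atom, then $C$ has a positive limit, and so almost every point is an atom. We assume from now on that $\mu$ is non-atomic.

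Replace $C$ by $q_\mu(x_0,\cdot)$, where $x_0$ satisfies Equation 2. Then $h=\sqrt C$ is nondecreasing and $h(0)=h(0+)=0$. We write $C(J)=q_\mu(x_0,J)$ and $D(r)=h(r)/r^m$.

A *good pair* $(E,F)$ consists of compact sets $F\subset E$ with $\mu(F)>0$ such that:

- Equation 2 holds uniformly on $E$;
- $f$ is continuous on $E$, with values in $[f_E,2f_E]$ for some $f_E>0$;
- $\mu(B(x,r)\setminus E)/\mu(B(x,r))\to0$ uniformly for $x\in F$.

By the theorems of Egorov and Lusin and the differentiation theorem, countably many such sets $F$ cover almost every point.

**Lemma 1.** *For all small $r$ the following hold, with constants depending only on $m$.*

*(a) $h(2r)\lesssim h(r)$.*

*(b) $\mu(E\cap B(y,r))\lesssim f_Eh(r)$ for all $y$, and $\mu(B(x,r))\gtrsim f_Eh(r)$ for $x\in E$. Hence $\mu(B(x,r))\asymp f_Eh(r)$ for $x\in F$.*

*(c) $D(r)\lesssim D(t)$ for $0<t\le r$.*

*Proof.* If $A\subset E$ has diameter at most $r$, Equation 4 gives

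$$\tfrac23\mu(A)^3\le\int_Aq_\mu(x,r)\,d\mu(x)\lesssim f_E^2C(r)\mu(A).$$

So $\mu(A)\lesssim f_Eh(r)$. Equation 3 gives $\mu(B(x,2r))\gtrsim f_Eh(r)$ on $E$. For $x\in F$ it follows that

$$\frac{h(2r)}{h(r)}\lesssim\frac{\mu(B(x,4r))}{\mu(B(x,r/2))}.$$

Partition space into cubes of diameter $r/2$. The integral of the right side over one cube is at most the mass of the cube's $4r$-neighbourhood, so the total integral is $\lesssim1$. Integrating over a finite union of sets $F$ of total mass at least $1/2$ proves (a). The two mass bounds now give (b). For (c), cover a ball $B(x,r)$ with $x\in F$ by $O((r/t)^m)$ balls of radius $t$, and use (b). □

If $\mu$ has a nonzero absolutely continuous part, Equation 5 gives $h(r)\asymp r^m$. By (b), $\mu$ is then absolutely continuous. Otherwise $\mu$ is singular, and we choose the sets $E$ to be Lebesgue null.

**Lemma 2.** *Let $\mu$ be singular, and let $G\subset F$ have positive measure. There is a sequence of points $z\in E$ and radii $r\to0$ such that $z$ lies on the boundary of an open ball of radius $r$ that misses $E$. Moreover $\operatorname{dist}(z,G)\le5r$, and $\mu(B(z,Tr)\setminus G)=o(h(r))$ for every fixed $T$.*

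*Proof.* Choose a compact $G'\subset G$ of positive measure on which $\mu(B(x,r)\setminus G)=o(h(r))$ uniformly. For $y\notin G'$ put $\rho(y)=\operatorname{dist}(y,G')$.

Suppose that $B(y,\rho(y)/4)$ meets $E$ whenever $\rho(y)$ is small. Then $B(y,\rho(y)/2)$ misses $G'$ and has mass $\gtrsim f_Eh(\rho(y))$. Let $x\in G'$ be a $\mu$-density point of $G'$, and let $R$ be small. Since $G'$ is Lebesgue null, Vitali's covering lemma gives disjoint balls of this kind with centres $y_i\in B(x,R)$ and $\sum_i\rho(y_i)^m\gtrsim R^m$. By Lemma 1(c),

$$\mu(B(x,2R)\setminus G')\gtrsim f_E\sum_ih(\rho(y_i))\gtrsim f_Eh(R).$$

This contradicts the choice of $x$.

Hence there are points $y$ with $\rho(y)\to0$ for which $r=\operatorname{dist}(y,E)$ lies between $\rho(y)/4$ and $\rho(y)$. Take $z$ to be a point of $E$ nearest to $y$. It is within $5r$ of $G'$, which gives the remaining claims. □

### Proof of Proposition 2

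**Sufficiency.** In the atomic case take $C=1$. In the absolutely continuous case apply Equation 5 with Lebesgue measure.

Let $\lambda$ be a Cantor measure of an almost thin type $a$, and let $x$ lie in its support. Given a small $\delta$, choose $k$ with $a_{k+2}<\delta\le a_{k+1}$. Define a thin sequence by $d_0=a_k$ and $d_{i+1}=\min(d_i/3,a_{k+i+1})$. For each fixed $i$, the difference $d_i-a_{k+i}$ is negligible.

Let $I$ be the interval of level $k$ containing $x$, and put $\nu=2^k\lambda|_I$. The distance from $I$ to the rest of the support is at least $(1-o(1))a_k>2\delta$. Hence $q_\lambda(x,\delta)=4^{-k}q_\nu(x,\delta)$ and $\lambda(B(x,2\delta))\le2^{-k}$.

Match the points in the supports of $\nu$ and $\lambda_d$ that have the same sequence of left and right choices, and translate $\nu$ so that $x$ coincides with its match. For fixed $j$ and large $k$, matched points differ by at most $4d_j$. An interval of length $8d_j$ has $\lambda_d$-mass $O(2^{-j})$. Since $j$ is arbitrary, the two measures differ by $o(1)$ uniformly on intervals. Equations 6 and 7 now give

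$$q_\lambda(x,\delta)=C(\delta)+o(4^{-k}),\qquad C(\delta):=\tfrac23\,4^{-k}\,\Gamma_d[0,\delta]\ge\tfrac23\,4^{-k-2}.$$

This $C$ depends only on $a$. By Equation 5, $q_\mu(x,\delta)/C(\delta)$ tends to $(d\mu/d\lambda_i)^2$ for $\lambda_i$-a.e. $x$. The restriction of $\mu$ to the set where Equation 2 fails is thus singular to every $\lambda_i$, and so it is zero.

**Necessity.** We may assume that $\mu$ is non-atomic and singular. Fix a good pair $(E,F)$. Constants may now depend on it.

We work with sequences whose index is suppressed. Statements are meant for all large indices, and in arguments by contradiction we pass to subsequences. All arguments may also be reflected.

A *window* is a sequence $(x,r)$ with $x\in E$, $r\to0$, and $\mu(B(x,Tr)\setminus E)=o(h(r))$ for every fixed $T$. A sequence of numbers $e$ is *light* if $h(|e|)=o(h(r))$. By Lemma 1(a), light numbers are $o(r)$, and sums and constant multiples of light numbers are light.

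In a window, the following hold uniformly for points $y\in E$ within $O(r)$ of $x$, intervals $J\subset[0,O(r)]$, and radii $e=O(r)$:

$$q_{\mu|_E}(y,J)=f(x)^2C(J)+o(C(r)),\tag{8}$$

$$h(e)-o(h(r))\lesssim\mu(E\cap B(y,e))\lesssim h(e).\tag{9}$$

Both follow from Lemma 1 and the definition of a good pair, because the nearby mass outside $E$ is $o(h(r))$.

The first step is an approximate form of the argument in Proposition 1.

**Lemma 3.** *In a window, let $z,y,u,v\in E$ lie within $O(r)$ of $x$, and suppose that $E\cap(z-g,z)=\emptyset$. Put $\ell=v-u$. Then the positive part of*

$$e=\min\{g-\ell,\ u-\ell-z,\ y-u+\ell,\ 2\ell-y+z\}$$

*is light.*

*Proof.* Suppose that $e>0$ and $h(e)\gtrsim h(r)$. The last three terms sum to $2\ell$, so $J=[\ell-e/5,\ell+e/5]$ lies in $(0,g)$.

Consider a pair in $E$ that covers $z$ and has length $\ell'\in J$. It cannot reach across the gap, so both endpoints are at least $z$. It therefore covers $[z,z+2\ell']$, which contains $y$.

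Now take $u',v'\in E$ within $e/10$ of $u,v$. This pair has length in $J$. Its covered interval starts strictly between $z$ and $y$ and ends beyond $y$. By Equation 9 such pairs have mass $\gtrsim C(r)$. Hence $q_{\mu|_E}(y,J)-q_{\mu|_E}(z,J)\gtrsim C(r)$, contradicting Equation 8. □

Write $|A|$ for the diameter of $A$. A *cluster* is an intersection $A$ of $E$ with a closed interval such that $|A|>0$ and $\operatorname{dist}(A,E\setminus A)\ge\frac35|A|$.

**Lemma 4.** *Almost every point of $F$ lies in clusters of arbitrarily small diameter.*

*Proof.* Fix $r_0>0$, and let $G$ consist of the points of $F$ that lie in no cluster of diameter less than $r_0$. It is closed, since clusters are open in $E$. Suppose that $\mu(G)>0$, and take the window $(z,r)$ from Lemma 2. By reflection we may assume that $E\cap(z-2r,z)=\emptyset$.

Let $K$ be a Hausdorff limit of the sets $[0,1]\cap(E-z)/r$. By Lemma 3, no $y,u,v\in K$ satisfy

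$$0<2u-v<y<2(v-u).\tag{10}$$

Taking $y=u$ shows that no two points of $K$ have a ratio in $(3/2,2)$.

We claim that $K$ misses $(\alpha,5\alpha/3)$ for some $0<\alpha\le3/5$. Suppose not. Given $y\in K\cap(0,1/3]$, let $u$ be the largest point of $K\cap[y,3y/2]$, and choose $v\in K\cap(u,5u/3)$. Then $v>3y/2$, and hence $v\ge2y$. Equation 10 now holds unless $u=3y/2$ and $v=2y$. So both $3y/2$ and $2y$ belong to $K$. Starting from a point $y\le1/8$ and iterating, we find that $2y$ and $27y/8$ belong to $K$. Their ratio $27/16$ is forbidden, which proves the claim.

It follows that $E\cap[z,z+1.01\alpha r]$ is at distance at least $0.64\alpha r$ from the rest of $E$. Its mass is $\gtrsim h(r)$ by Equation 9. It is therefore a cluster, and it meets $G$ by Lemma 2. This is a contradiction. □

A sequence of clusters $A$ is *clean* if $(\min A,|A|)$ is a window. The *children* $A_0,A_1$ of $A$ are its intersections with the left and right halves of its convex hull.

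**Lemma 5.** *The children of a clean cluster $A$ are clean clusters. For some light $e$, each child has diameter at most $|A|/3+e$ and is at distance at least $|A|/3-e$ from the rest of $E$. Moreover, with $f=f(\min A)$,*

$$\mu(A_i)\sim\tfrac12\mu(A),\qquad f^2C(|A_i|)\sim\tfrac23\mu(A_i)^2\asymp C(|A|).$$

*Proof.* Let the hull be $[0,a]$. For $u\in A\cap[a/2,2a/3]$, apply Lemma 3 with $z=0$, $y=u$, $v=a$ and $g=3a/5$. It shows that $\min(2u-a,2a-3u)$ is light. By reflection, every point of $A\cap[a/3,2a/3]$ is at a light distance from $\{a/3,a/2,2a/3\}$. This is uniform, since we may choose the worst point at each index.

If some $u\in A$ were at a light distance from $a/2$, then $E\cap B(u,a/10)$ would have light diameter. Its mass would be $o(h(a))$, contrary to Equation 9. This proves the bounds on diameters and distances.

Each child has mass $\asymp h(a)$ by Equation 9. Hence $h(|A_i|)\asymp h(a)$, and the children are clean clusters.

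Let $\delta$ be $|A_i|$ or $a/3$, and let $y\in A_i$. The quantities $q_{\mu|_E}(y,\delta)$ and $q_{\mu|_{A_i}}(y,\infty)$ count the same pairs, except for pairs whose length is within $e$ of $a/3$. These have mass $o(C(a))$ by Fubini's theorem and Equation 9. Averaging over $y\in A_i$ and using Equations 4 and 8 gives

$$f^2C(\delta)\sim\tfrac23\mu(A_i)^2.$$

The choice $\delta=a/3$ shows that $\mu(A_0)\sim\mu(A_1)$. The choice $\delta=|A_i|$ gives the remaining claim. □

Call a child of a clean cluster *regular*. By Lemma 5, a descendant $A'$ of fixed depth $j$ of a regular cluster $A$ is regular, and

$$\mu(A')\sim2^{-j}\mu(A),\qquad C(|A'|)\sim4^{-j}C(|A|).\tag{11}$$

We next show that clusters in different places must use the same diameters.

**Lemma 6.** *Let $A$ and $A'$ be regular clusters, possibly of different good pairs, with $C(|A'|)/C(|A|)\to\theta\in(0,\infty)$. If $\theta=1$, then $|A'|-|A|$ is light. In general, $\theta$ is an integer power of $4$.*

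*Proof.* Let $\theta=1$, and assume that $e=|A'|-|A|>0$. Pairs in $A'$ with endpoints within $e/3$ of its two ends cover $\min A'$ and have length in $(|A|,|A'|]$. By Equation 8 their mass is $o(C(|A'|))$. By Equation 9, $e$ is light.

Next we describe $C$ on $[0,|A|]$. Translate so that $\min A=0$. Put $d_0=|A|$, and let $d_{i+1}$ be the minimum of $d_i/3$ and the diameter of the leftmost descendant of depth $i+1$. Once these descendants cease to be clusters, put $d_{i+1}=d_i/3$.

Fix $j$. By Lemma 5, Equation 11 and the case $\theta=1$, all descendants of depth $j$ have diameter $d_j$ up to a light error. Their hulls therefore agree with the depth-$j$ intervals of $\lambda_d$ up to light errors. Their relative masses tend to $2^{-j}$, and intervals of light length carry vanishing relative mass. Since $j$ is arbitrary, $\mu|_A/\mu(A)$ and $\lambda_d$ differ by $o(1)$ uniformly on intervals.

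The distance from $A$ to the rest of $E$ is at least $|A|$ minus a light error. As in Lemma 5, pairs not contained in $A$ thus contribute $o(C(|A|))$ to $q_{\mu|_E}(0,|A|)$. Equations 6–8 and Lemma 5 give

$$C(J)/C(|A|)=\Gamma_d(J)+o(1)\quad\text{uniformly for intervals }J\subset[0,|A|].\tag{12}$$

The same holds for $A'$, with a thin sequence $d'$.

Suppose now that $\theta$ is not a power of $4$. Passing to descendants, we may assume that $1/4<\theta<1$. Replacing $(A,A')$ by $(A',A_0)$ turns $\theta$ into $1/(4\theta)$, so we may even assume that $1/4<\theta\le1/2$. By Equation 12, $\Gamma_d=\theta\Gamma_{d'}+o(1)$ uniformly on subintervals of $[0,|A'|]$.

Fix a large $j$, and let $\Delta$ be the law of $\sum_{l\ge j}\xi_lt_l$. Condition the terms $i=0,1$ of Equation 7 on the digits $\xi_l$ with $l<j$. This writes $\Gamma_d$ on $[d_2,d_0]$ as a weighted sum of translates of $\Delta$, which we call *blocks*. Since $t_l\ge2d_{l+1}$, the blocks lie in intervals of length $2d_j$ with disjoint interiors. Within each term they are ordered lexicographically by their digits.

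A block with $b$ nonzero digits has weight $\frac32\,2^{-j-i-b}$. Its weight exceeds $\frac38\,2^{-j}$ only in two cases:

- $i=1$ and $b=0$. This block contains the $5/32$ quantile of $\Gamma_d$.
- $i=0$ and $b\le1$. The leftmost of these blocks has digits $(-1,0,\dots,0)$ and contains the $11/32$ quantile.

Let $J'$ be the interval of length $2d'_j$ that carries the block of $\Gamma_{d'}$ with $i=b=0$. It contains the $5/8$ quantile of $\Gamma_{d'}$, and

$$\Gamma_d(J')\to\tfrac32\,\theta\,2^{-j}.$$

On $J'$ the distribution function of $\Gamma_d$ is within $2^{-j}$ of $5\theta/8\in(5/32,10/32]$. If $j$ is large enough, $J'$ therefore lies in $[d_2,d_0]$ and misses all blocks of the two kinds listed above.

Also $d'_j<d_j$, because $\Gamma_d[0,d'_j]\to\theta4^{-j}<4^{-j}$. The translates $J'-c$ by the block centres $c$ are thus disjoint, and

$$\Gamma_d(J')\le\tfrac38\,2^{-j}\sum_c\Delta(J'-c)\le\tfrac38\,2^{-j}.$$

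This gives $\theta\le1/4$, a contradiction. □

We can now construct the Cantor measures. Call a cluster *live* if it meets $F$ and its diameter is below a small threshold. Every sequence of live clusters with diameters tending to zero is clean. Lemmas 5 and 6 therefore hold uniformly as the diameters tend to zero. For a small enough threshold, the children of every live cluster $A$ are clusters, and $\mu(A_i)\asymp h(|A_i|)\asymp h(|A|)$.

Fix one good pair and one point of $F$ in a live cluster. Let $a_0>a_1>\cdots$ be the diameters of the successive descendants that contain this point. Then $a_{k+1}\le a_k/2$ and $C(a_{k+1})/C(a_k)\to1/4$. Consequently, $h(|e_k|)=o(h(a_k))$ implies that $(e_k)$ is negligible. By Lemma 5, $a$ is almost thin.

Now take any good pair. To each child $A$ of a live cluster assign the level $k$ that minimises $|\log(C(|A|)/C(a_k))|$. As $k\to\infty$, all limit points of the ratio lie in $[1/2,2]$. By Lemma 6, the ratio tends to $1$ and $|A|-a_k$ is negligible, uniformly in $A$. For large $k$, the children of a live cluster of level $k$ have level $k+1$.

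By Lemma 4, almost all of $F$ is covered by countably many live clusters $A$ of large level with $\mu(A\cap F)>0$. Fix one, and take the hulls of its successive descendants. When a descendant misses $F$, keep its hull, and continue below it with end intervals whose lengths are exactly the subsequent $a_k$. This defines a Cantor measure $\lambda$ of type $a$ whose support contains $A\cap F$.

It remains to prove that $\mu|_{A\cap F}\ll\lambda$. Let $N_k$ be the number of live descendants of $A$ at level $k$. Let $M_k=2N_k-N_{k+1}\le N_k$ be the number of their children that miss $F$.

The live descendants of level $k$ have total mass between $\mu(A\cap F)$ and $1$, so $N_kh(a_k)\asymp1$. The children that miss $F$ are pairwise disjoint over all levels, so $\sum_kM_kh(a_k)<\infty$. Hence $\sum_kM_k/N_k<\infty$. Since

$$N_{k+1}=2N_k\Big(1-\frac{M_k}{2N_k}\Big),$$

we obtain $N_k\asymp2^k$ and $h(a_k)\asymp2^{-k}$. Thus $\mu(A\cap F\cap I)\lesssim\lambda(I)$ for every interval $I$ of the construction. This proves absolute continuity. □

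### Proof of Corollary 1

The support of a Cantor measure of almost thin type is covered by at most $2^k$ intervals of length at most $3^{-k(1-o(1))}$. Its dimension is therefore at most $\log2/\log3$. Every $0<s\le\log2/\log3$ is attained by $\lambda_d$ with $d_i=2^{-i/s}$. The first two cases of Proposition 2 give the dimensions $0$ and $1$.

In the third case, regular clusters exist and Equation 12 applies. The block with $i=b=0$ lies in $[|A|/3,|A|]$. It has length at most $2\cdot3^{-j}|A|$ and weight $\frac32\,2^{-j}$. A power normalisation would give it weight $O(3^{-j})$, which is impossible for large $j$. □

### Proof of Proposition 3

We may assume that $\mu$ is non-atomic and singular. Let $M$ be a large constant depending only on $m$. Given $T$, call a scale $t$ *sparse* if $D(t/T)\ge MD(t)$.

We claim that there is a $T\ge3$, depending only on $m$, for which the following holds for every such $\mu$, every good pair, and all small $t$:

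> If a point $z\in E$ is within $2T^2t$ of $F$ and lies on the boundary of an open ball of radius at least $Tt$ that misses $E$, then $t$ is sparse.

Suppose not. For each integer $T=n\ge3$ there is then a counterexample with $t$ arbitrarily small. Let $E_n$ and $\nu_n$ be the images of $E$ and $\mu|_E/(f(z)h(t))$ under $y\mapsto(y-z)/t$. By taking $t$ small enough we ensure that

$$|q_{\nu_n}(y,\delta)-C(\delta t)/C(t)|\le1/n\quad\text{for }y\in E_n\cap B(0,n)\text{ and }\delta\le n.$$

Since $t$ is not sparse, Lemma 1(b) shows that every ball of radius $1/n$ has $\nu_n$-mass $\lesssim Mn^{-m}$. A subsequence therefore converges vaguely to a measure $\nu$ with a bounded Lebesgue density $g$. Because of the empty balls, $\nu$ is supported in a half-space with $0$ on its boundary.

The boundary of the set of pairs in Equation 1 is $\nu\otimes\nu$-null, so the scores pass to the limit. We obtain $q_\nu(0,1)=1$, and $q_\nu(y,\cdot)=q_\nu(0,\cdot)$ for every $y$ in the support of $\nu$. With $\mathcal L$ denoting Lebesgue measure, Equation 5 gives

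$$\lim_{\delta\to0}q_\nu(0,\delta)/q_{\mathcal L}(0,\delta)=g(y)^2\quad\text{for $\nu$-a.e. }y.$$

So $g$ takes essentially one nonzero value $g_0$. But $\nu$ lives in a half-space, and symmetry gives $q_\nu(0,\delta)\le\frac12g_0^2q_{\mathcal L}(0,\delta)$. This contradiction proves the claim.

By Lemma 2 with $G=F$ and the claim with $t=r/T$, there are arbitrarily small sparse scales. Let $r$ be one, and let $x\in F$. Suppose that every point of $B(x,r)$ is within $r/T$ of $E$. Then $B(x,3r)$ contains $\gtrsim T^m$ disjoint balls of radius $r/T$ centred in $E$. Lemma 1 gives $D(r)\gtrsim D(r/T)$, which is false if $M$ is large.

Hence some $y\in B(x,r)$ has $r/T<\operatorname{dist}(y,E)\le r$. Applying the claim to a point of $E$ nearest to $y$ shows that $r/T^2$ is sparse. Lemma 1(c) also gives $D(r/T^2)\gtrsim D(r/T)\ge MD(r)$, so $D(r/T^2)\ge2D(r)$ if $M$ is large.

Put $r_k=rT^{-2k}$ and $\varepsilon_m=\log2/\log T^2$. Iterating gives $h(r_k)\gtrsim r_k^{m-\varepsilon_m}$. By the lower bound in Lemma 1(b), $E$ is covered by $O(r_k^{-(m-\varepsilon_m)})$ balls of radius $2r_k$. Thus every $E$ has dimension at most $m-\varepsilon_m$. □

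### Proof of Proposition 4

Choose $\gamma\in(2^{-1/s},1)$. Take an integer $L$ so large that $\rho=2^{-L/s}$ satisfies $4\rho<\gamma^{L-1}(1-\gamma)$. Let $\mathbb R^m$ have an orthonormal basis $e_w$ indexed by the binary words of lengths $1,\dots,L$. Choose $c_1,\dots,c_L>0$ with $2\sum_{l>i}c_l^2=\gamma^{2i}$ for $0\le i<L$.

For $\sigma\in\{0,1\}^L$ put $v_\sigma=\sum_ic_ie_{\sigma_1\dots\sigma_i}$. Then $|v_\sigma|^2=1/2$. If distinct words $\sigma,\tau$ have a longest common prefix of length $i$, then $|v_\sigma-v_\tau|=\gamma^i$.

Let $U_\sigma$ be the orthogonal map that adds, modulo $2$, the corresponding prefix of $\sigma$ to each basis index. Define

$$S_\sigma(x)=v_\sigma+\rho U_\sigma x.$$

These $2^L$ maps send the unit ball to disjoint subballs. Their attractor $K$ is a Cantor set of dimension $s$, and its natural measure satisfies $\lambda(B(x,r))\asymp r^s$ for $x\in K$ and $r\le1$.

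For a word $w$ of length $1\le i\le L$, let $K_w$ be the union of the sets $S_\sigma K$ over all $\sigma$ that extend $w$. Its diameter is at most $\gamma^i+2\rho$. Its distance from the rest of $K$ is at least $\gamma^{i-1}-2\rho$, which is larger. The sets $K_w$ and their images under compositions of the $S_\sigma$ thus form a binary hierarchy to which the separation principle applies.

We have $U_\tau S_\sigma=S_{\tau+\sigma}$, with addition modulo $2$. Hence any two pieces of the same depth are related by an isometry that preserves $\lambda$ and respects their splits. It follows that $q_\lambda(x,\delta)=C(\delta)$ does not depend on $x\in K$. Counting the pairs that split in a piece of diameter comparable to $\delta$, but at most $\delta$, gives

$$C(\delta)\gtrsim\delta^{2s}\gtrsim\lambda(B(x,2\delta))^2.$$

By Equation 5, TDE2 converges for $p\lambda$ with limit $p$.

For TDE1 we use a theorem of Kirchheim and Preiss (2002): if the mass that a Radon measure gives to a ball centred in its support depends only on the radius, then the support is a real analytic variety. A Cantor set is not such a variety. So for some $r<\operatorname{diam}K$, two balls of radius $r$ centred in $K$ have different masses.

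Increasing $r$ slightly, we may assume that both boundaries are $\lambda$-null. By continuity there are then nonempty relatively open sets $Y,Y'\subset K$ and a number $\kappa>1$ with

$$\lambda(B(y,r))\ge\kappa\,\lambda(B(y',r))\quad\text{for }y\in Y,\ y'\in Y'.$$

Let $S$ be a composition of $k$ of the maps. By self-similarity and separation, the same inequality holds on $SY$ and $SY'$ at radius $\rho^kr$.

Suppose that TDE1 converges for $p\lambda$. By the differentiation theorem and Egorov's theorem, there is a set $G$ with $\lambda(G)>0$ such that $\lambda(B(x,\delta))<\kappa\lambda(B(x',\delta))$ for all $x,x'\in G$ and all small $\delta$. If $SK$ is a small piece containing a density point of $G$, then $G$ meets both $SY$ and $SY'$. This is a contradiction. □
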